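# THE GRADIENT COMPLEXITY OF VERTEX PURSUIT IN SEPARABLE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient Vertex Pursuit (GVP) finds the $s$ vertices of the convex hull of the columns of a separable matrix $Y$, spending one gradient on each. We determine how far this count can be reduced by randomized adaptive methods that see $Y$ only through products $Y^Tu$ and $Yx$. Suppose that each vertex is at least $\alpha$ times the diameter away from the hull of the other vertices. For large $s$ and small $\alpha$, the worst-case number of products is $\Theta(\alpha^{-2}\log(1+\alpha^2s))$, and a single Gaussian sketch attains it. The lower bound holds for noiseless matrices of rank $s$. When $s\ge\alpha^{-10}$, it needs only $s+\sqrt s$ columns. Without a margin, and with the number of products $Yx$ bounded in terms of $s\ge4$, exactly $s-2$ products $Y^Tu$ are needed to succeed with probability one. At least $s-O(\sqrt s)$ are needed to succeed with probability $1/10$.

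***Index Terms*—** Nonnegative matrix factorization, Gradient Vertex Pursuit, matrix–vector queries, lower bounds

## 1. INTRODUCTION

A nonnegative matrix is separable when a few of its own columns generate all the others [2] [3]. Under the sum-to-one constraint, these columns are the vertices of the convex hull of the data. The GVP algorithm of Tran, Xiong, Chin and Tran [1] finds them one at a time: it evaluates the gradient of a loss at an uncovered column and selects the smallest coordinate. Each gradient involves a product with the whole data matrix. It is therefore natural to ask whether a better loss, a better choice of residual, or an accelerated method could find $s$ vertices with far fewer than $s$ gradients.

The answer depends on how far the vertices protrude. We use the measure of [4], a Euclidean form of the robustly simplicial condition of [3].

**Definition 1** (Margin)**.** *The margin of a polytope is the least distance from a vertex to the convex hull of the other vertices, divided by the diameter.*

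For large $s$ and small $\alpha$, we show that finding the vertices at margin $\alpha$ takes, in the worst case, a number of matrix–vector products of order

$$\Phi(s,\alpha)=\alpha^{-2}\log(1+\alpha^2s)\tag{1}$$

(Theorems 8 and 10). Thus GVP is optimal up to a constant when $\alpha\le s^{-1/2}$. For larger margins it can be improved by sketching the data first, and no adaptive scheme gains more than a further constant factor. When no margin is promised, we find the exact number of gradient queries needed for sure success (Theorems 11 and 12).

### 1.1. Notation

The columns of $Y$ are $Y_j$, and $Y_{\mathcal S}$ is the submatrix indexed by $\mathcal S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_E$ for the orthogonal projection onto $E$, and $\Omega^s$ for the probability simplex in $\mathbb R^s$. Matrix spaces carry the Frobenius inner product, and $E\otimes F$ is the span of the matrices $uv^T$ with $u\in E$ and $v\in F$. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change.

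We use Gaussian concentration [15]: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. In particular, a standard Gaussian $p\times p$ matrix has norm above $3\sqrt p$ with probability at most $e^{-p/2}$.

### 1.2. Problem statement

**Assumption 2** (Data)**.** *The matrix $Y\in\mathbb R^{n\times m}$ is nonnegative, and the convex hull $\mathcal C$ of its columns has exactly $s$ vertices, where $2\le s<\min\{n,m\}$.*

An algorithm *succeeds* if it returns $s$ indices whose columns are these vertices.

**Assumption 3** (Access)**.** *The algorithm knows $n,m,s$ and any promised margin. It sees $Y$ only through gradient queries $u\mapsto Y^Tu$ and mixture queries $x\mapsto Yx$, which are answered exactly. It may be randomized and adaptive, and may perform arbitrary Borel measurable computations. Its query budgets hold on every real matrix.*

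A *$(d,q)$-algorithm* makes at most $d$ gradient queries and $q$ mixture queries. For any differentiable loss $f$,

$$\nabla_x f(Y_l-Yx)=-Y^T\nabla f\big(Y(e_l-x)\big),$$

so a gradient of the kind used in [1] costs one query of each type.

The rest of GVP also fits the model. The vectors $Y^TY_k$ for the selected columns $k$ determine the least-squares coefficients of all columns on the current sub-polytope. One further gradient query in a random direction shows, almost surely, which residuals are nonzero. Hence GVP, run with any loss and with the first nonzero residual, can be implemented as a $(2s+1,2s)$-algorithm.

Our bounds count queries and not arithmetic operations. They do not cover methods that use nonlinear statistics of all columns, such as the column norms in [5].

Finding one vertex per linear optimization goes back at least to Clarkson [6]. Damle and Sun [7] analyze random linear functionals and observe that a random projection to $s+1$ dimensions preserves all vertices. Related compressed methods appear in [8] [9], and Awasthi, Kalantari and Zhang [4] study Johnson–Lindenstrauss projections under a margin. These works give upper bounds. We know of no earlier lower bound for vertex identification under Assumption 3.

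The closest lower bounds concern a single separation problem with margin $\alpha$. Kornowski and Shamir [10] prove that deterministic methods need $\Omega(\alpha^{-2})$ queries with one-sided access and $\tilde\Omega(\alpha^{-2/3})$ with two-sided access; Wu and Fang [11] address randomized methods. The exponent $2/3$ is attained by Karmarkar, O'Carroll and Sidford [12]. Two-sided access therefore accelerates the test of one column considerably. Theorem 8 shows that this acceleration is lost when all vertices must be found.

## 2. THEORETICAL FOUNDATION

Our plan is to hide many vertices among Gaussian columns in a space of dimension $p\approx\Phi$. A few gradient queries then leave only an exponentially small chance of locating all of them. A mixture query returns only $p$ numbers, which is too little to make up for this. We start from a standard fact about adaptive queries; see [13] [14] for similar uses.

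**Claim 4.** *Let $Z=A+G$ in a Euclidean space, with $A$ fixed and $G$ standard Gaussian. Let $w_t=P_{E_t}Z$, where the subspaces $E_t$ are mutually orthogonal and $E_t$ depends only on $w_1,\dots,w_{t-1}$ and on randomness independent of $G$. Given the past and that randomness, $w_t$ has law $N(P_{E_t}A,I_{E_t})$.*

*Proof.* By induction, the component of $G$ orthogonal to $E_1+\dots+E_{t-1}$ is conditionally standard Gaussian. Its projections onto $E_t$ and onto the remaining complement are independent. ∎

We apply this to queries as follows. Fix the random seed, orthonormalize the queries of each type, and drop redundant ones. Let $\mathcal U$ and $\mathcal X$ be the spans of the earlier gradient and mixture queries. The new information in the next answer is the projection of the matrix onto

$$E_t=u\otimes\mathcal X^\perp\quad\text{or}\quad E_t=\mathcal U^\perp\otimes x,\tag{2}$$

according to the type of the query. These subspaces are mutually orthogonal. We call the sequence of projections $(w_t)$ the *transcript*. Any sequence with $w_t\in E_t$ is the transcript of the matrix $\sum_tw_t$, so the algorithm can also be run on artificial transcripts.

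The first lemma removes mixture queries by guessing their answers, much as one guesses messages in communication complexity.

**Lemma 5.** *Let $Z=\Gamma H+G$ have $p$ rows. Here $\Gamma$ and $G$ are standard Gaussian matrices, $H$ is a random matrix, $T$ is a label with finitely many values, and $\Gamma$, $G$, $(H,T)$ are independent. For $d\le p$, let $\pi_d$ be the best probability of guessing $T$ from the first $d$ rows of $Z$. Then, for every $R>0$, a $(d,q)$-algorithm run on $Z$ outputs $T$ with probability at most*

$$\mathbb P\big(\|\Gamma H\|>R\sqrt p\big)+\big(e(1+R^2)\big)^{pq/2}\,\pi_d.\tag{3}$$

*Proof.* Fix the seed and consider the following simulator. At a gradient query, it queries $Z$ and passes $P_{E_t}Z$ to the algorithm. At a mixture query, it passes a fresh sample of $N(0,(1+R^2)I_{E_t})$ without consulting $Z$.

The simulator makes at most $d$ orthonormal gradient queries. Apply Claim 4 to $[\Gamma,G]$, conditionally on $(H,T)$ and the simulator's randomness. The answers are then distributed as independent rows of $Z$, so the simulator outputs $T$ with probability at most $\pi_d$.

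Now condition on $T$ and $A=\Gamma H$, where $\|A\|\le R\sqrt p$. By Claim 4, gradient steps have the same conditional densities in the real and simulated runs. At a mixture step, $\dim E_t\le p$, and $a=P_{E_t}A$ satisfies $\|a\|\le\|Ax\|\le R\sqrt p$. Completing the square shows that the ratio of the density of $N(a,I)$ to that of $N(0,(1+R^2)I)$ is at most

$$(1+R^2)^{p/2}e^{\|a\|^2/(2R^2)}\le\big(e(1+R^2)\big)^{p/2}.$$

Multiplying over the mixture steps and integrating gives (3). ∎

Next we need a polytope that contains a ball but lets somewhat longer Gaussian vectors protrude. We use the familiar device of placing nets in orthogonal blocks.

Let $p=kb$ with $k3^b\le s/2$, and split $\mathbb R^p$ into $k$ coordinate blocks of dimension $b$. On the unit sphere of each block, take a maximal set with pairwise distances at least $1$. By comparing volumes, each such set has at most $3^b$ points. Let $\mathcal N$ be their union and put $\rho=16\sqrt{pk}$. The *frame* consists of the points $\rho a+\xi_a$ for $a\in\mathcal N$, where the $\xi_a$ are independent and uniform in the unit ball. From now on, $\tau=40$.

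**Lemma 6.** *Add to the frame $s-|\mathcal N|$ independent points $v_j\sim N(0,\sigma_j^2I_p)$, where $\sigma_j\ge\tau$ and $p\ge6\sigma_j^2\log s$. The convex hull of these $s$ points contains the ball of radius $7\sqrt p$ about $0$. With probability at least $1-2/s$, all $s$ points are vertices and the margin is at least $1/(11\sqrt k)$.*

*Proof.* A unit vector has norm at least $k^{-1/2}$ in some block. By maximality, it has inner product at least $1/(2\sqrt k)$ with some $a\in\mathcal N$. The support function of the frame is therefore at least $8\sqrt p-1\ge7\sqrt p$ in every unit direction. This proves the first assertion.

Let $z_j$ be the unit vector obtained by rescaling each block of $v_j$ to length $k^{-1/2}$. Then $z_j^Tv_j\ge\|v_j\|_1/\sqrt p$, and the right side has mean $\sigma_j\sqrt{2p/\pi}$. By concentration,

$$z_j^Tv_j\ge\tfrac12\sigma_j\sqrt p\ge20\sqrt p,\qquad\|v_j\|\le2\sigma_j\sqrt p,$$

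except with probability $e^{-p/24}+e^{-p/2}$. Each of the inner products $z_i^Tv_j$ with $i\ne j$, and $a^Tv_j$ with $a\in\mathcal N$, exceeds $\sqrt p$ with probability at most $e^{-p/(2\sigma_j^2)}\le s^{-3}$. Since $p\ge9600\log s$, these exceptional events have total probability at most $2/s$. Assume that none occurs.

In direction $z_j$, every frame point has value at most $\rho/\sqrt k+1\le17\sqrt p$. Thus $v_j$ is at distance at least $3\sqrt p$ from the hull of the other points. In direction $a\in\mathcal N$, the point $\rho a+\xi_a$ has value at least $\rho-1$, and every other point has value at most $\rho/2+1$. This gap also exceeds $3\sqrt p$.

Finally, $b\le\log s$ gives $\sigma_j^2\le k$, so all points have norm at most $\rho+1$. The diameter is at most $33\sqrt{pk}$, and the bound on the margin follows. ∎

The polytope of Lemma 6 has many more vertices than dimensions. Much of the literature assumes linearly independent vertices, which makes the coefficient matrix unique. The next lemma transfers lower bounds to that case. Some care is needed, because an algorithm with exact answers can react to arbitrarily small perturbations.

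**Lemma 7.** *Let $Y^0\in\mathbb R^{p\times m}$ be a random matrix with a density, where $m>s$, and let $t\le p$. Call $Y^0$ good if its hull has $s$ vertices and margin greater than $2\alpha$, and its other $m-s$ columns are interior points. Suppose that $Y^0$ is good with probability at least $0.99$, and that no algorithm with $t$ queries finds its vertex set with probability above $0.01$.*

*Then there is an $n>s$ such that every algorithm with $t$ queries succeeds with probability at most $1/10$ on some $n\times m$ matrix of rank $s$ and margin at least $\alpha$ that satisfies Assumption 2.*

*Proof.* **The lift.** For good $Y^0$, let $\mathcal S$ be the vertex set and $V=Y^0_{\mathcal S}$. Put $X_{\mathcal S}=I$. For $j\notin\mathcal S$, draw $X_j$ independently and uniformly from $\{x\in\Omega^s:Vx=Y^0_j\}$. This fiber has full dimension $s-1-p$ because $Y^0_j$ is interior. By Fubini's theorem, given $\mathcal S$, the pair $(V,X_{\mathcal S^c})$ has a density on $\mathbb R^{p\times s}\times(\Omega^s)^{m-s}$. Hence $V$ has a conditional density given almost every $(\mathcal S,X)$.

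Take independent standard Gaussian matrices $\Gamma\in\mathbb R^{n\times p}$ and $\Gamma'\in\mathbb R^{n\times s}$, and set

$$W^\eta=\Gamma V+\eta\Gamma',\qquad Y(\eta)=(W^\eta+\lambda\mathbf 1\mathbf 1^T)X=W^\eta X+\lambda\mathbf 1\mathbf 1^T.$$

Choose $n>s$ so large that $\Gamma$ has condition number at most $2$ with probability at least $0.99$. Choose $\lambda$ so large that $\Gamma Y^0+\lambda\mathbf 1\mathbf 1^T$ has positive entries with probability at least $0.99$. For $\eta>0$, the matrix $W^\eta+\lambda\mathbf 1\mathbf 1^T$ has rank $s$ almost surely. By continuity of the margin, for all small $\eta>0$ the following holds with probability at least $0.96$: $Y^0$ is good, and $Y(\eta)$ is nonnegative with rank $s$, vertex set $\mathcal S$ and margin at least $\alpha$.

A query to $Y(0)=\Gamma Y^0+\lambda\mathbf 1\mathbf 1^T$ can be simulated by one query to $Y^0$. So the event that $Y^0$ is good and a given algorithm returns $\mathcal S$ on $Y(0)$ has probability at most $0.01$. We show below that its outputs on $Y(\eta)$ and $Y(0)$ differ with probability tending to zero as $\eta\to0$. Some admissible input then has success probability at most $0.02/0.96$, which proves the lemma.

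Condition on $\mathcal S$, $X$, $\Gamma'$ and the seed. The algorithm becomes a deterministic algorithm making at most $t$ queries to $W^\eta$. By absolute continuity, it suffices to prove the convergence when $V$ is standard Gaussian. Dominated convergence then removes the conditioning.

**A uniform bound on transcripts.** Record the transcript in orthonormal bases of the subspaces (2), chosen measurably. For the analysis, let a gradient query $u$ reveal $a=\Gamma^Tu$ and then $V^Ta$. Let a mixture query $x$ reveal $a'=Vx$ and then $\Gamma a'$. Write $\mathcal A$ and $\mathcal A'$ for the spans of the earlier vectors $a$ and $a'$. Claim 4 applies to these observations of $(\Gamma,V)$.

At a gradient query, the component of $a$ in $(\mathcal A+\mathcal A')^\perp$ is conditionally standard Gaussian. This subspace is nonzero because $t\le p$. Thus $\operatorname{dist}(a,\mathcal A)<\epsilon$ has conditional probability at most $\epsilon$. Given $a$, the new transcript entry is Gaussian with covariance $\operatorname{dist}(a,\mathcal A)^2I$, since the term $\eta\Gamma'$ only shifts its mean. Mixture queries are symmetric. Consequently, for every Borel set $\mathcal B$ of transcripts of a given length and every $\epsilon\in(0,1)$,

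$$\mathbb P(\text{transcript}\in\mathcal B)\le t\epsilon+\epsilon^{-t(n+s)}\operatorname{Leb}(\mathcal B),\tag{4}$$

uniformly in $\eta\ge0$. Here transcripts range over a finite disjoint union of Euclidean spaces, one for each sequence of query types.

**Convergence.** Suppose that the first $j$ transcript entries converge in probability to their values at $\eta=0$. By Lusin's theorem, a Borel function of these entries is continuous on a compact subset of any given ball that omits arbitrarily little of its Lebesgue measure. By (4), the omitted part has small probability uniformly in $\eta$. Hence every such function also converges in probability.

This applies to the decision to stop, the next query and the next basis. Since $W^\eta\to W^0$, entry $j+1$ converges as well. By induction the whole transcript converges in probability, and so does the output, which has finitely many values. ∎

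We can now prove the main theorem.

**Theorem 8.** *There are absolute constants $c,\alpha_0,s_0>0$ with the following property. For all $s\ge s_0$ and $0<\alpha\le\alpha_0$, there are $n$ and $m$ such that every algorithm making at most $c\,\Phi(s,\alpha)$ queries in total succeeds with probability at most $1/10$ on some $n\times m$ matrix of rank $s$ and margin at least $\alpha$ that satisfies Assumption 2.*

*One can take $m\le s+4^{\Phi(s,\alpha)}$ in general, and $m\le s+\sqrt s$ if $s\ge\alpha^{-10}$.*

*Proof.* Set

$$k=\min\{\lfloor(25\alpha)^{-2}\rfloor,\lfloor s/6\rfloor\},\quad b=\lfloor\log_3(s/(2k))\rfloor,\quad p=kb,\quad\sigma^2=1+\tau^2.$$

Then $k3^b\le s/2$ and $1/(11\sqrt k)>2\alpha$. Moreover $c\,k\log(1+s/k)\le p\le k\log(1+s/k)$. The function $k\log(1+s/k)$ increases with $k$. It follows that $c\Phi\le p\le\Phi$, and that $p/\log s$ exceeds any prescribed constant once $s_0$ and $1/\alpha_0$ are large. Below, *small* means below any prescribed constant for such a choice.

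We give two constructions of a matrix $Z$ as in Lemma 5. In each, at most $s/2$ columns are designated as vertices, and $T$ is their index set. The matrix $Y^0$ consists of $Z$, the frame, and enough independent $N(0,\tau^2I_p)$ columns to make $s$ designated vertices in all. It has a density. The added columns are independent of $(Z,T)$, so queries to $Y^0$ can be simulated by queries to $Z$.

By Lemmas 6 and 7, it remains to check three things:

- the variances satisfy the conditions of Lemma 6;
- the undesignated columns are interior, except with small probability;
- the bound (3) is small for $d,q\le cp$.

**First construction: all $s$.** Let $Z$ have $p$ independent groups of $2^p$ columns. In each group, one uniformly chosen column is designated and has law $N(0,\sigma^2I_p)$. The others are standard Gaussian. The variance conditions hold because $p/\log s$ is large. All undesignated columns have norm below $7\sqrt p$, except with probability at most $p2^pe^{-18p}$. Also $m\le s+p2^p\le s+4^\Phi$.

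Let $d,q\le p/(100\sigma^2)$, and consider the first $d$ rows of one group. Designating the column $y\in\mathbb R^d$ multiplies the standard Gaussian density by at most $e^{\|y\|^2/2}$. Split according to whether $\|y\|^2\le p/2$. Any guess of the designated index is then correct with probability at most

$$2^{-p}e^{p/4}+\mathbb P(\sigma^2\chi_d^2>p/2)\le2^{-p}e^{p/4}+2^{d/2}e^{-p/(8\sigma^2)}\le e^{-p/(10\sigma^2)}$$

for large $p$. Optimal guessing probabilities multiply over independent groups, so $\pi_d\le e^{-p^2/(10\sigma^2)}$.

The nonzero columns of $\Gamma H$ form $\tau$ times a standard Gaussian $p\times p$ matrix. With $R=3\tau$, the bound (3) is at most

$$e^{-p/2}+e^{6pq-p^2/(10\sigma^2)}\le e^{-p/2}+e^{-p^2/(25\sigma^2)},$$

which is small.

**Second construction: $s\ge\alpha^{-10}$.** Now $k\le s^{1/5}$ and $\frac12\log s\le b\le\log s$. Put

$$\ell=\lfloor k/(60\tau^2)\rfloor\ge1,\qquad B=\lfloor s^{1/4}\rfloor,\qquad L=\lfloor\sqrt s\rfloor.$$

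Let $Z$ have $L$ independent groups. Within a group, all vectors named $\gamma$ or $g$ are independent standard Gaussians in $\mathbb R^p$. The group contains $\ell B$ anchors

$$a_{ij}=2\tau\sqrt\ell\,\gamma_{ij}+g_{ij},\qquad i\le\ell,\ j\le B.$$

It also contains, in uniformly random order, the two columns

$$v=\tau\gamma_0+g_0,\qquad y=\frac{\tau}{\sqrt\ell}\sum_{i=1}^{\ell}\gamma_{iJ_i}+g,$$

where the $J_i$ are independent and uniform in $\{1,\dots,B\}$.

The anchors and $v$ are designated. In total these are $L(\ell B+1)\le s/2$ columns, and $m=s+L$. They are independent, and their variances lie between $\tau^2$ and $5\tau^2\ell\le k/12$. So Lemma 6 applies. Furthermore,

$$y=\frac12\Big(\frac1\ell\sum_ia_{iJ_i}\Big)+\frac12\Big(2g-\frac1\ell\sum_ig_{iJ_i}\Big).$$

Except with probability $2se^{-p/2}$, the last bracket has norm at most $6\sqrt p$ in every group. In that case each $y$ is interior.

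To bound $\pi_d$, restrict one group to its first $d$ coordinates and reveal all $\gamma_{ij}$ and $g_{ij}$. Let $\mu$ be the conditional law of $y$. The law of $v$ is $\nu=N(0,\sigma^2I_d)$. The order of the two columns can be guessed with probability at most

$$\tfrac12+\operatorname{TV}(\mu,\nu)\le\tfrac12+\tfrac12\sqrt{\chi^2(\mu\|\nu)}.\tag{5}$$

We use the second-moment method for mixtures [16]. Let $J'$ be an independent copy of $J$, and let $N\sim\operatorname{Bin}(\ell,1/B)$ count the indices where they agree. Expand $\int\mu^2/\nu$ over $(J,J')$ and average over the $\gamma_{ij}$. The numerator becomes the density at $(y,y)$ of a Gaussian pair with marginals $\nu$ and coordinatewise correlation $r=(1-\sigma^{-2})N/\ell$. After rescaling, each coordinate contributes

$$\int_{\mathbb R}\frac{\exp\big(-z^2/(1+r)+z^2/2\big)}{\sqrt{2\pi(1-r^2)}}\,dz=\frac1{1-r}.$$

Concavity of the logarithm gives $1-r\ge\sigma^{-2N/\ell}$. Therefore

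$$1+\mathbb E\chi^2(\mu\|\nu)=\mathbb E(1-r)^{-d}\le\mathbb E\,\sigma^{2dN/\ell}\le\exp\big(\ell\sigma^{2d/\ell}/B\big).$$

For $d\le cp$ with $c$ small enough, $\sigma^{2d/\ell}\le s^{1/40}$. The last exponent is then at most $2s^{-1/40}$. Hence (5) has mean at most $0.6$, and $\pi_d\le0.6^L$.

Take $R=s$. Since $\mathbb E\|\Gamma H\|_F^2\le8\tau^2\ell ps$, Markov's inequality shows that for $q\le p$ the bound (3) is at most

$$8\tau^2\ell/s+e^{2p^2\log s}\,0.6^L.$$

This is small because $p\le s^{1/5}\log s$. ∎

## 3. SKETCHED VERTEX PURSUIT ALGORITHM

Theorem 8 is matched by running GVP on a random projection, as in the compressed methods of [4] [7]. The analysis combines known tools, and we include it to show that (1) is the correct order.

**Algorithm 9** (Sketched GVP)**.**

**Input:** *query access to $Y$, the number of vertices $s$, and a lower bound $\alpha\in(0,1]$ on the margin.*

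**Output:** *a set of column indices.*

**Procedure:**

1. *Draw a standard Gaussian $U\in\mathbb R^{n\times d}$, where $d=\lceil C\Phi(s,\alpha)\rceil$.*
2. *Form $U^TY$ by $d$ gradient queries.*
3. *Return one index for each vertex of the hull of the columns of $U^TY$, found for instance by GVP with lexicographic tie-breaking.*

**Theorem 10** (Correctness of sketched GVP)**.** *If $Y$ satisfies Assumption 2 and has margin at least $\alpha$, then Algorithm 9 succeeds with probability at least $0.99$, provided the absolute constant $C$ is large enough.*

*Proof.* Scale the diameter to $1$ and let $k=\lceil\alpha^{-2}\rceil$. If $k\ge s$, then $d\ge s-1$, and $U^T$ is almost surely injective on the affine hull of $\mathcal C$. So assume $k<s$.

Let $\mathcal S$ index the vertices. For $i\in\mathcal S$, put

$$K_i=\operatorname{conv}\{Y_j-Y_i:j\in\mathcal S\setminus\{i\}\},\qquad T_i=\{z/\|z\|:z\in K_i\}.$$

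We bound the Gaussian width $w(T_i)=\mathbb E\sup_{z\in T_i}g^Tz$ by Maurey's sampling argument; see [17] for this localized form. Write $z\in K_i$ as the expectation of an average $\hat z$ of $k$ independently sampled generators of $K_i$. Since $\|z\|\ge\alpha$,

$$\mathbb E\|\hat z\|^2\le\|z\|^2+1/k\le2\|z\|^2.$$

Thus $g^Tz/\|z\|\le\sqrt2\max_{\hat z}|g^T\hat z|/\|\hat z\|$, where the maximum runs over at most $\binom{s+k}{k}$ averages. It follows that

$$w(T_i)^2\le4\log\Big(2\binom{s+k}{k}\Big)=O(\Phi).$$

Gordon's escape theorem [18] [15, Theorem 9.4.7] states that if $T$ is a set of unit vectors and $d\ge C'w(T)^2$, then $\ker U^T$ misses $T$ with probability at least $1-2e^{-c'd}$. Here $c',C'$ are absolute constants. Since $\Phi\ge\log(1+s)$, the kernel misses every $K_i$ with probability at least $0.99$.

In that case the $s$ points $U^TY_i$ are distinct and are exactly the vertices of the sketch. Any column different from $Y_i$ equals $Y_i+\lambda z$ with $\lambda>0$ and $z\in K_i$, so it has a different image. ∎

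**Remark.** The rank-$s$ examples of Theorem 8 have margin at least $\alpha$, but their $s$th singular value may be tiny. The theorem makes no claim about matrices with a prescribed condition number.

**Query complexity.** Table 1 summarizes the bounds, including those of the next section.

**Table 1.** Query counts, under the hypotheses of the cited theorems. The first row counts all queries and the others count gradient queries.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Margin $\alpha$, success $0.99$ | $c\Phi$ (Thm. 8) | $\lceil C\Phi\rceil$ (Thm. 10) |
| No margin, success $1$ | $s-2$ (Thm. 12) | $s-2$ (Thm. 11) |
| No margin, success $1/10$ | $s-5\lceil\sqrt s\rceil$ (Thm. 12) | $s-2$ (Thm. 11) |

## 4. DATA WITHOUT A MARGIN

The correctness theorem of [1] assumes no margin. In that setting, Theorem 8 already shows that $\Omega(s)$ queries are necessary. We now find the exact number of gradient queries. Some limit on mixture queries is needed, since $m$ of them reveal the whole matrix.

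### 4.1. Saving two gradients

**Theorem 11.** *For $s\ge4$, there is an $(s-2,\,2s-2)$-algorithm that succeeds with probability one on every matrix satisfying Assumption 2.*

*Proof.* Make $s-1$ mixture queries with Gaussian vectors in $\mathbf 1^\perp$. Almost surely, the answers span the direction space $\mathcal V$ of the affine hull of $\mathcal C$. If $\dim\mathcal V\le s-2$, gradient queries on a basis of $\mathcal V$ give an affinely isomorphic copy of the data, and we are done.

Otherwise $\mathcal C$ is a simplex. Query $s-3$ Gaussian directions in $\mathcal V$. Almost surely, the vertices have distinct images and the image of $\mathcal C$ has dimension $s-3$. This image has at least $s-2$ vertices. The preimage of each is a face of $\mathcal C$ with only one vertex, so we have identified $s-2$ vertices of $\mathcal C$.

Read these vertices and the mean $\bar y$ of all columns by $s-1$ mixture queries. Choose $u\in\mathcal V\setminus\{0\}$ such that $u^Ty$ is constant on these $s-1$ points. All barycentric coordinates of $\bar y$ are positive, and $u^Ty$ is not constant on $\mathcal C$. Hence the two remaining vertices lie strictly on opposite sides of that constant. The largest and smallest entries of $Y^Tu$ identify them. ∎

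### 4.2. Vertices hidden behind facets

**Theorem 12.** *Let $1\le h\le s/2$, $1\le d\le s-h-2$ and $q\ge0$ be integers, and let $\delta\in(0,1)$. There is an $m$, polynomially bounded in $s$, $q$ and $1/\delta$, such that every $(d,q)$-algorithm succeeds with probability at most*

$$\Big(\frac d{s-h}\Big)^h+\delta$$

*on some $(s+1)\times m$ matrix satisfying Assumption 2.*

With $h=1$ and $d=s-3$, the bound is below one for small $\delta$. So Theorem 11 is optimal among algorithms whose number of mixture queries is bounded in terms of $s$. With $h=\lceil\sqrt s\rceil$ and $d\le s-5h$, the bound is at most $e^{-4}+\delta$.

*Proof.* **The data.** Let $p=s-h-1\ge2$. Take unit vectors $z_1,\dots,z_{p+1}\in\mathbb R^p$ with pairwise inner products $-1/p$. They satisfy $\sum_iz_iz_i^T=\frac{p+1}pI$. They are the facet normals, and also the facet centers, of the simplex

$$\Delta=\{y:z_i^Ty\le1\text{ for all }i\},$$

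whose vertices are $-pz_i$. Set

$$M=\lceil(Cs(q+1)/\delta)^4\rceil,\quad\theta=\sqrt p+\sqrt{2\log(4sM/\delta)},\quad\kappa=\frac{\delta}{4\theta\sqrt{2h}},\quad\eta=\frac\kappa p.$$

For a large enough absolute constant $C$,

$$h(q/\kappa^2+s)/M\le\delta/4.\tag{6}$$

Choose a uniformly random set $\mathcal H$ of $h$ facets and independent uniform positions $J_i\in\{1,\dots,M\}$. With independent standard Gaussian $G_i\in\mathbb R^{p\times M}$, put

$$Z_i=G_i+2\theta\,\mathbb 1[i\in\mathcal H]\,z_ie_{J_i}^T,\qquad D_i=I-(1-\eta)z_iz_i^T.$$

The data consist of the vertices of $\Delta$ and, for each facet $i$, the $M$ columns of

$$z_i\mathbf 1^T+\frac1{8\theta}D_i\big(Z_i-\theta z_i\mathbf 1^T\big).$$

With probability at least $1-\delta/4$, all columns of all $G_i$ have norm below $\theta$. The columns in group $i$ then lie within $1/4$ of $z_i$. They all belong to $\Delta$, except for the *hidden* column $J_i$ when $i\in\mathcal H$. That column is the only data point with $z_i^Ty>1$, so it is a vertex. Each $-pz_i$ still uniquely minimizes $z_i^Ty$. There are thus exactly $p+1+h=s$ vertices. Adding $p$ to all entries and appending zero rows gives Assumption 2 without changing the query problem.

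**What the queries expose.** Fix the seed. Let $\mathcal U$ be the span of the gradient queries so far, and $\mathcal X_i$ the span of the mixture queries restricted to group $i$. The answers are determined by the projection of $(Z_i)_i$ onto

$$F=\bigoplus_i\big(D_i\mathcal U\otimes\mathbb R^M+\mathbb R^p\otimes\mathcal X_i\big).$$

We reveal this entire projection. Write $F_t$ for the subspace after query $t$, and $E_t=F_t\cap F_{t-1}^\perp$.

Call facet $i$ *open* if $\|P_{D_i\mathcal U}z_i\|>\kappa$, and *closed* otherwise. Call position $(i,j)$ *probed* if $\|P_{\mathcal X_i}e_j\|>\kappa$. Open facets stay open and probed positions stay probed. Since $\dim\mathcal X_i\le q$, each group has at most $q/\kappa^2$ probed positions.

At most $d$ facets are open. Indeed, if $i$ is open, some unit vector $u\in\mathcal U$ satisfies

$$\eta\ge|z_i^TD_iu|>\kappa\|D_iu\|\ge\kappa\sqrt{1-(z_i^Tu)^2},$$

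so $\|P_{\mathcal U}z_i\|^2>1-p^{-2}$. Since $d+1\le p$, having $d+1$ open facets would give $\sum_i\|P_{\mathcal U}z_i\|^2>d+1-1/p$. But this sum is at most $d(p+1)/p\le d+1-1/p$.

**Three experiments.** Let $N_i$ denote $z_ie_{J_i}^T$, placed in summand $i$. By Claim 4, given $\mathcal H$, $J$ and the past, the observation in $E_t$ is Gaussian with identity covariance and mean

$$2\theta\sum_{i\in\mathcal H}P_{E_t}N_i.\tag{7}$$

In a second experiment, keep in (7) only those $i$ for which facet $i$ is open or $(i,J_i)$ is probed, counting the current query. As long as $i$ is omitted,

$$\sum_{t'\le t}\|P_{E_{t'}}N_i\|^2=\|P_{F_t}N_i\|^2\le\|P_{D_i\mathcal U}z_i\|^2+\|P_{\mathcal X_i}e_{J_i}\|^2\le2\kappa^2.$$

Terms with different $i$ are orthogonal. By the chain rule, the relative entropy between the two experiments is at most $4h\theta^2\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\theta\kappa\sqrt{2h}=\delta/4$.

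In a third experiment, keep in (7) only the open facets. It can be coupled to agree with the second until a hidden position is probed while its facet is closed. In the third experiment, $J_i$ has no effect on the run until facet $i$ opens. So, by (6), the probability that some hidden position is probed or returned while its facet is closed is at most $\delta/4$.

Outside that event, returning all hidden columns requires every facet in $\mathcal H$ to be open. The third experiment uses $\mathcal H$ only by testing whether a newly opened facet belongs to it, and there are at most $d$ such tests. Extend the tests to all $p+1$ facets. Whatever the adaptive order, the answers form a uniformly random arrangement of $h$ positive answers among $p+1$ places. All $h$ fall in the first $d$ places with probability

$$\binom dh\Big/\binom{p+1}h\le\Big(\frac d{s-h}\Big)^h.$$

Adding the three error terms of size $\delta/4$ and averaging over the inputs proves the theorem. ∎

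## 5. CONCLUSIONS

Among methods based on matrix–vector products, one gradient per vertex is essentially the best possible worst-case rate when only the convex hull assumption holds. With margin $\alpha$, for large $s$ and small $\alpha$, the optimal number of products is $\Theta(\alpha^{-2}\log(1+\alpha^2s))$, and nonadaptive queries achieve it.

Three questions remain open. For $s<\alpha^{-10}$, our tight examples use a number of columns exponential in $\Phi$, and we do not know whether polynomially many always suffice. The complexity in terms of the condition number of the vertex matrix is not determined here. Finally, with bounded error and no margin, a gap of order $\sqrt s$ separates our lower and upper bounds.
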